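# Nonlinear Graphon Mean Field Games: A Spectral Threshold for Uniqueness and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers mean field games on undirected networks with signed weights, where each node carries an infinite population. Populations may differ, and their responses to the network mean field are uniformly Lipschitz but may be nonlinear. Let $I$ be a compact interval containing $0$ in its interior. The game has a unique equilibrium, uniformly Lipschitz in exogenous nodal offsets, on all networks with spectrum in $I$ if and only if the responses are strictly monotone up to one linear multiplier. In that case a single iteration converges geometrically on all these networks, dense or sparse. Otherwise, once $I$ is enlarged by an arbitrarily small amount and arbitrarily weak LQG populations are admitted, uniqueness fails. For bounded smooth responses, computing an equilibrium to a fixed accuracy at every node is then PPAD-hard. The LQG populations are not needed if the coupling acts at finitely many dates, the responses are non-reciprocal, and even the non-strict multiplier inequality fails. In an example with identical agents, the threshold lies exactly at largest eigenvalue $1$.

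## I. Introduction

Markets, power systems and social networks often consist of large populations that influence one another along a graph. Graphon mean field game (GMFG) theory [3] extends mean field games [1], [2] to this setting. For linear quadratic Gaussian (LQG) agents with common parameters, Gao, Caines and Huang [4] showed that the equilibrium equations split along the eigenfunctions of the graphon. Solvability is then decided one eigenvalue at a time (see also [5]). Among their directions for further work are heterogeneous parameters, computation for nonlinear games, and sparse graphs.

The splitting is lost when the populations are nonlinear or heterogeneous. Uniqueness has then been obtained from sufficient conditions of contraction or monotonicity type [3], [6]–[9], and sparse networks have been studied in [10], [11]. Sufficient eigenvalue conditions are also known for static network games [12], [13]. On the other hand, some classes of mean field games and network games are PPAD-hard [14], [15]. This leaves the following question. For given nonlinear populations, exactly how far does the spectrum of the network guarantee a unique and computable equilibrium?

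The contributions of this paper are as follows.

- For Lipschitz responses, one multiplier inequality is necessary and sufficient for uniform well-posedness on all networks with spectrum in an interval (Theorem 1). Contraction and Lasry–Lions monotonicity are special cases.
- Under this inequality, the game can be solved at a geometric rate by correcting the solution of one homogeneous linear problem (Proposition 1).
- For bounded smooth responses, and in the presence of arbitrarily weak LQG populations, uniqueness and efficient computation break down at the same spectral threshold. Beyond it the problem is PPAD-hard (Theorem 2, Corollary 1).
- For bounded smooth non-reciprocal responses coupled at finitely many dates, hardness needs no additional populations, provided that the non-strict inequality also fails (Theorem 3).

The negative results are worst-case statements. They use signed weights and node-dependent offsets. The hard networks have bounded degree, so their step graphons are not uniformly bounded.

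Several ideas come from other fields. Multipliers, loop shifting and continuation are standard in robust control [16]–[18]. Multiplier tests are known to become exact after a Kronecker lifting in [19], [20]. These are the closest precedents for Theorem 1. There the linear system is given and the uncertainty is adversarial, whereas here the nonlinear agents are given and the network is adversarial. The coincidence of uniqueness and computational thresholds is modelled on results for spin systems [21]–[23].

*Notation:* Hilbert norms are written $|\cdot|$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The identity is $\mathbb I$, the adjoint of $Z$ is $Z^\top$, and $xy^\top$ is the operator $v\mapsto x\langle y,v\rangle$. An operator $Z$ is *accretive* if $Z+Z^\top\ge0$. Throughout, $I=[a,b]$ with $a<0<b$, and $I_\eta=[a-\eta,b+\eta]$.

## II. Graphon Mean Field Games with Nonlinear Populations

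### A. Populations and Response Maps

Let $\mathcal H=L^2([0,T],\nu;\mathbb R^n)$, where $\nu\neq0$ is a finite sum of point masses in $(0,T]$, with or without Lebesgue measure added. Without Lebesgue measure, the coupling acts at finitely many dates and $\dim\mathcal H<\infty$.

Given a deterministic signal $z\in\mathcal H$, a generic agent of a population solves a stochastic control problem whose dynamics and cost may depend on $z$. We suppose that the optimal state $x^z$ has a unique law. For an output function $h$, the *response map*, or *type*, of the population is
$$F:\mathcal H\to\mathcal H,\qquad F(z)(t)=\mathbb E\,h(t,x^z(t)).$$
Let $\mathcal A$ be a nonempty family of types. We always assume (A1), and we assume (A2) where stated.

**(A1)** Every $F\in\mathcal A$ is $L$-Lipschitz.

**(A2)** Every $F\in\mathcal A$ is differentiable, $|F|\le L$, and $DF$ is $L$-Lipschitz.

The constant $L$ need not be small. The proofs apply to any family of maps with these properties.

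For instance, take linear dynamics, a Lipschitz $h$, and a convex cost that has a Lipschitz gradient and is strongly convex in the control. The optimal control is then Lipschitz in $z$, so (A1) holds. For the LQG agents of [4], the mean of $x^z$ is affine in $z$ and its centred part does not depend on $z$. The choice $h(t,x)=x$ gives the model of [4], while any $h$ bounded together with two derivatives gives (A2).

### B. Networks and Equilibria

A *network* consists of a $\sigma$-finite measure space $(\Omega,\mu)$, a bounded self-adjoint operator $M$ on $L^2(\mu)$, and a measurable assignment of types $F_\alpha$, $\alpha\in\Omega$, with $\alpha\mapsto F_\alpha(0)$ square integrable. Its *spectrum* is that of $M$. We let $M$ act on $L^2(\mu;\mathcal H)$ as $M\otimes\mathbb I$, and put $\mathbf F(z)_\alpha=F_\alpha(z_\alpha)$.

Given an exogenous *offset* $w\in L^2(\mu;\mathcal H)$, an *equilibrium* is a solution of
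$$\Psi(z):=z-M\mathbf F(z)=w. \tag{1}$$
The best responses to such a $z$ form a Nash equilibrium of the infinite population game.

Graphons correspond to integral operators on $[0,1]$. *Finite networks* correspond to counting measure and a symmetric matrix $M$. An *$\varepsilon$-equilibrium* of a finite network satisfies $\max_i|\Psi(z)_i-w_i|\le\varepsilon$.

For $s\in[0,1]$, define
$$\Psi_s=\mathbb I-sM\mathbf F,\qquad m(s)=\inf_{z\ne z'}\frac{|\Psi_s(z)-\Psi_s(z')|}{|z-z'|}.$$
The function $m$ is Lipschitz and $m(0)=1$.

**Lemma 1 (Continuation).** *If $m>0$ on $[0,s]$, then $\Psi_s$ is bijective and $Y_s:=\mathbf F\circ\Psi_s^{-1}$ is Lipschitz. If moreover the network is finite and (A2) holds, then $Y_s$ is bounded and has a Lipschitz derivative.*

*Proof.* Suppose $\Psi_t$ is bijective. Then $\Psi_{t'}(z)=w$ is equivalent to
$$z=\Psi_t^{-1}\big(w+(t'-t)M\mathbf F(z)\big).$$
The right side is a contraction when $|t'-t|L\|M\|<\min_{[0,s]}m$. Finitely many such steps lead from $0$ to $s$. Under (A2), each $D\Psi_t(z)$ is bounded below by $m(t)$, so the same argument shows that $D\Psi_s(z)$ is invertible. The inverse function theorem gives the last claim. ∎

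### C. Weak LQG Populations

Let $\mathcal D$ be the dense subspace of $\mathcal H$ formed by continuous functions that vanish near $t=0$. For $e,f\in\mathcal D$, consider an agent with
$$dx=u\,dt+dW,\quad x(0)=0,\qquad \text{cost }\ \mathbb E\Big[\int_0^Tu^2dt+\big(x(T)-\langle f,z\rangle\big)^2\Big].$$
Its optimal mean is $t\langle f,z\rangle/(1+T)$. With $h(t,x)=(1+T)e(t)x/t$, its type is therefore $ef^\top$. We write $\mathcal A_\eta$ for $\mathcal A$ together with all such types satisfying $|e||f|\le\eta$.

## III. Existence, Uniqueness and Computation

### A. A Necessary and Sufficient Condition

An *increment* of $\mathcal A$ is a pair $(x,y)=(z-z',F(z)-F(z'))$ with $F\in\mathcal A$. For a bounded operator $Z$ on $\mathcal H$, let
$$Q_Z(x,y)=\langle x-ay,\;Z(x-by)\rangle .$$

**Definition 1.** The family $\mathcal A$ is *$I$-monotone* if there are an accretive $Z$ and $c>0$ such that
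$$Q_Z(x,y)\ge c|x|^2\quad\text{for all increments }(x,y). \tag{2}$$
It is *weakly $I$-monotone* if (2) holds with $c=0$ for some accretive $Z\neq0$.

For $Z=\mathbb I$ and $a=-b$, (2) says that the maps $bF$ are uniform contractions. The Lasry–Lions inequality $\langle x,y\rangle\le0$ gives (2) with $Z=\mathbb I$, for every $b$ and all sufficiently small $|a|$.

**Theorem 1 (Exact Spectral Condition).** *Under (A1), the following are equivalent.*

(a) *$\mathcal A$ is $I$-monotone.*

(b) *There is $\gamma$ such that, on every network with types in $\mathcal A$ and spectrum in $I$, each offset has exactly one equilibrium, and this equilibrium is $\gamma$-Lipschitz in the offset.*

(c) *There is $\gamma$ such that $|z-z'|\le\gamma|\Psi(z)-\Psi(z')|$ for all $z,z'$ on every finite network with types in $\mathcal A$ and spectrum in $I$.*

Necessity rests on the following construction of a network from a list of increments.

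**Lemma 2 (Network Realization).** *Let $x,y\in\mathcal H^N$, let $\Pi\ge0$ have finite rank, and put $\Theta=\sum_i(x_i-by_i)(x_i-ay_i)^\top$. There is a symmetric $N\times N$ matrix $M$ with spectrum in $I$ such that*
$$|x-My|^2\le\|\Theta+\Pi\|_1 .$$

*Proof.* Write $\Pi=R^\top R$ with $R:\mathcal H\to\mathbb R^{N'}$. Let $U:\mathcal H\to\mathbb R^{N+N'}$ have the rows $x_i-ay_i$ followed by the rows of $R$. Let $V$ have the rows $x_i-by_i$ followed by the rows of $R$. Then $V^\top U=\Theta+\Pi$.

Put $A=UU^\top$ and $B=VV^\top$, and let $P$ be the orthogonal projection onto the positive spectral subspace of $A-B$. The Powers–Størmer inequality [24] states that $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$. Hence
$$\|(\mathbb I-P)U\|_2^2+\|PV\|_2^2=\tfrac12\big(\operatorname{tr}A+\operatorname{tr}B-\|A-B\|_1\big)\le\operatorname{tr}\big(B^{1/2}A^{1/2}\big)\le\|V^\top U\|_1 .$$
The last step uses the polar decompositions of $U$ and $V$.

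The left side equals $\|U-P(U-V)\|_2^2$. Let $P_{11}$ be the upper left $N\times N$ block of $P$, and set $M=a\mathbb I+(b-a)P_{11}$. Its spectrum lies in $I$. The rows of $U-V$ are $(b-a)y_i$ followed by zeros, so the first $N$ rows of $U-P(U-V)$ are $(x-My)_i$. ∎

*Proof of Theorem 1.* (a)⇒(b). Let $S=(Z+Z^\top)/2$. Since $(M-a)(M-b)\le0$ and $S\ge0$, every $y\in L^2(\mu;\mathcal H)$ satisfies
$$\int Q_Z(My,y)\,d\mu=\big\langle y,\big((M-a)(M-b)\otimes S\big)y\big\rangle\le0. \tag{3}$$
Take $x=z-z'$ and $y=\mathbf F(z)-\mathbf F(z')$. Then (2), (3) and $|y|\le L|x|$ give
$$c|x|^2\le\int\big(Q_Z(x,y)-Q_Z(My,y)\big)d\mu\le C|x-My|\,|x|,$$
where $C$ depends only on $\|Z\|$, $L$ and $I$. The same holds for $sM$. Thus $m\ge c/C$ on $[0,1]$, and Lemma 1 applies.

(b)⇒(c) is immediate.

(c)⇒(a). Let $\mathcal C$ be the convex set of operators
$$\sum_i t_i(x_i-by_i)(x_i-ay_i)^\top+\Pi, \tag{4}$$
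where the sum is finite, the $(x_i,y_i)$ are increments, $t_i\ge0$, $\sum_it_i|x_i|^2=1$, and $\Pi\ge0$ has finite rank.

For any finite list of increments, apply (c) on the network given by Lemma 2. This yields $\sum_i|x_i|^2\le\gamma^2\|\Theta+\Pi\|_1$. Repeating increments and rescaling extends the inequality to rational weights $t_i$, and continuity extends it to real weights. So every element of $\mathcal C$ has trace norm at least $\gamma^{-2}$.

By the Hahn–Banach theorem there is a bounded $Z$ with $\operatorname{tr}(Z\,\cdot)\ge\gamma^{-2}$ on $\mathcal C$. Since $\Pi$ can be arbitrarily large, $Z$ is accretive. A single increment with $\Pi=0$ gives (2). ∎

**Remark 1.** Suppose $\mathcal A$ consists of one affine map with linear part $K$. Diagonalizing $M$ shows that (c) is equivalent to the invertibility of $\mathbb I-\lambda K$ for all $\lambda\in I$. This is the eigenvalue test underlying [4]. Section V-B shows that the analogous test is invalid for nonlinear agents.

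### B. Computation of the Equilibrium

**Proposition 1 (Geometric Convergence).** *Suppose (A1) holds and $\mathcal A$ is $I$-monotone. Then $\mathcal A_\eta$ is $I_\eta$-monotone for some $\eta>0$. Moreover, there are operators $\Gamma_0,\dots,\Gamma_\ell$ on $\mathcal H$ and constants $C$ and $\vartheta<1$ with the following property. On every network with types in $\mathcal A_\eta$ and spectrum in $I_\eta$, the iteration*
$$z^{k+1}=z^k-\sum_{j=0}^{\ell}(M^j\otimes\Gamma_j)\big(\Psi(z^k)-w\big) \tag{5}$$
*satisfies $|z^k-z^*|\le C\vartheta^k|z^0-z^*|$, where $z^*$ is the equilibrium.*

*Proof.* By (A1), inequality (2) survives small changes of $Z$, $a$ and $b$, with a smaller $c$. We may therefore assume that $S=(Z+Z^\top)/2$ is bounded below by a positive multiple of $\mathbb I$. Then (2) also holds for all pairs with $|y|\le\eta|x|$, if $\eta$ and $c$ are small. This proves the first claim. For the second, rename $(\mathcal A_\eta,I_\eta)$ as $(\mathcal A,I)$.

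Put $\beta=-ab>0$, $|x|_S^2=\langle x,Sx\rangle$, and
$$K_0=-(2\beta S)^{-1}(aZ+bZ^\top),\qquad |x|_*^2=|x|_S^2+\beta|K_0x|_S^2 .$$
Completing the square gives
$$Q_Z(x,y)=|x|_*^2-\beta|y-K_0x|_S^2. \tag{6}$$
In particular, the linear map $K_0$ is $I$-monotone. By Theorem 1, the operators $\mathbb I-M\otimes K_0$ and $\mathbb I-\lambda K_0$, $\lambda\in I$, are invertible.

Consider $\Phi(z)=z-(\mathbb I-M\otimes K_0)^{-1}(\Psi(z)-w)$. Let $x=z-z'$, $y=\mathbf F(z)-\mathbf F(z')$ and $x^+=\Phi(z)-\Phi(z')$. Then
$$x^+=My^+,\qquad y^+=K_0x^++y-K_0x .$$
Applying (3) to $y^+$, and then (6) and (2), gives, with norms integrated over the nodes,
$$|x^+|_*^2\le\beta|y-K_0x|_S^2\le|x|_*^2-c|x|^2 .$$
So $\Phi$ contracts $|\cdot|_*$ by a factor that does not depend on the network.

Finally, approximate $\lambda\mapsto(\mathbb I-\lambda K_0)^{-1}$ uniformly on $I$ by a polynomial $\sum_j\lambda^j\Gamma_j$. By the spectral theorem, the same error bound holds with $M$ in place of $\lambda$. For a small enough error, (5) is still a uniform contraction, and it fixes $z^*$. ∎

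**Remark 2 (Solution Complexity).** One step of (5) needs one best response per node and $\ell+1$ multiplications by $M$. On $N$ nodes, with uniformly bounded $w_i$ and $F_i(0)$, an $\varepsilon$-equilibrium is reached from $z^0=0$ in $O(\log(N/\varepsilon))$ steps.

## IV. Multiplicity and Hardness Beyond the Threshold

We say that a class of finite networks is *hard* if there are $\varepsilon>0$, a degree bound, and finite lists of types, weights and offsets with the following property. Finding an $\varepsilon$-equilibrium is PPAD-hard on the networks of the class that obey the degree bound and are built from these lists. The lists are fixed and are not part of the input. Our reductions read only finitely many linear functionals of each nodal signal, to a fixed precision.

### A. Amplifiers and Circuits

**Definition 2.** An *amplifier* is a map $G$ from a Euclidean space to itself, together with unit vectors $e,f$, such that
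$$G(0)=0,\qquad G(e)=f,\qquad |G(\xi)-G(\xi')|\le2|\xi-\xi'|^{3/4}.$$

The next lemma shows that a network on the verge of losing stability acts as an amplifier with arbitrarily high gain. No information about the type of bifurcation is needed.

**Lemma 3 (Critical Amplification).** *Let $\dim\mathcal H<\infty$, assume (A1) and (A2), and fix a finite network with $m(1)=0$. There are $s\in(0,1)$ with $\Psi_s$ bijective, a point $w^0$, and numbers $\rho,A>0$ such that*
$$G(\xi)=A^{-1}\big(Y_s(w^0+\rho\xi)-Y_s(w^0)\big) \tag{7}$$
*is an amplifier for some $e,f$. The gain $A/\rho$ can be made arbitrarily large.*

*Proof.* Let $s$ increase to the first zero of $m$, and write $m=m(s)$. By Lemma 1, $\Psi_s$ is a diffeomorphism and $\sup_z\|D\Psi_s(z)^{-1}\|=1/m$. Choose $z$ and a unit vector $x$ with $|D\Psi_s(z)x|\le2m$. By (A2),
$$|\Psi_s(z+mx)-\Psi_s(z)|\le Cm^2 .$$
Since $z=\Psi_s(z)+sM\mathbf F(z)$, it follows that $|\mathbf F(z+mx)-\mathbf F(z)|\ge m/C$ for small $m$.

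Let $\Lambda_s$ be the $\frac34$-Hölder seminorm of $Y_s$. It is finite because $Y_s$ is bounded and Lipschitz. The two estimates above give $\Lambda_s\ge m^{-1/2}/C'\to\infty$.

Choose $w^0$, $\rho>0$ and a unit vector $e$ such that
$$A:=|Y_s(w^0+\rho e)-Y_s(w^0)|\ge\tfrac12\Lambda_s\rho^{3/4}.$$
Then (7) is an amplifier with $f=G(e)$. Since $A$ is bounded, $\rho\to0$. Hence $A/\rho\ge\frac12\Lambda_s\rho^{-1/4}\to\infty$. ∎

We reduce from the Pure-Circuit problem. Its variables take values in $\{0,1,\bot\}$, and each variable is the output of exactly one gate.

- A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding a satisfying assignment is PPAD-complete, even when each variable occurs in a bounded number of gates [15, Thm. 2.1 and Rem. 2].

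**Lemma 4 (Circuits from Amplifiers).** *There are absolute constants $\delta_0,C_0>0$ such that the following holds for every fixed amplifier. Each such Pure-Circuit instance can be transformed in polynomial time into a square matrix $J$ and a vector $d$. Their entries belong to a fixed finite subset of $[-C_0,C_0]$, and each row and column of $J$ has at most $C_0$ nonzero entries. If*
$$\Big|\xi_i-\Big(d_i+\sum_jJ_{ij}\langle f,G(\xi_j)\rangle\Big)e\Big|\le\delta_0\big(1+\max_j|\xi_j|\big)\quad\text{for all }i, \tag{8}$$
*then a satisfying assignment can be computed in polynomial time from the $\xi_i$, given to a fixed precision.*

*Proof.* Attach a real number $x_v$ to each variable $v$. If $v$ is the output of a NOR gate with inputs $u,u'$, put $t_v(x)=\frac32-2(x_u+x_{u'})$. If $v,v'$ are the outputs of a PURIFY gate with input $u$, put $t_v(x)=4x_u-1$ and $t_{v'}(x)=4x_u-2$. Let $\chi(t)=\min(1,\max(0,t))$, and suppose that
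$$|x_v-\chi(t_v(x))|\le\tfrac18\quad\text{for all }v. \tag{9}$$
Read $x_v\le\frac18$ as $0$, $x_v\ge\frac78$ as $1$, and all other values as $\bot$.

For a NOR gate, two zero inputs give $t_v\ge1$, and an input equal to $1$ gives $t_v\le0$. For a PURIFY gate, a pure input is copied. Also $t_v\ge1$ if $x_u\ge\frac12$, and $t_{v'}\le0$ otherwise. So (9) yields a satisfying assignment.

Let $\varphi(u)=\langle f,G(ue)\rangle$. By Lemma 5 in the Appendix, there is a finite list $(c_l,\alpha_l,\beta_l)$ such that
$$\sup_t\frac{\big|\sum_lc_l\varphi(\alpha_lt+\beta_l)-\chi(t)\big|}{1+|t|}<10^{-3}. \tag{10}$$
The functions with $\varphi(0)=0$, $\varphi(1)=1$ and $\frac34$-Hölder seminorm at most $2$ form a compact set for the norm $\sup_u|\varphi(u)|/(1+|u|)$. Condition (10) is open in $\varphi$ for this norm. Hence finitely many lists serve all amplifiers.

Use the indices $i=(v,l)$, and define $J$ and $d$ by the following identity in $y$:
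$$d_{vl}+\sum_jJ_{vl,j}y_j=\alpha_lt_v(x)+\beta_l,\qquad\text{where }x_v=\sum_lc_ly_{vl}.$$
They have the stated properties.

Now assume (8) with $\delta_0\le\frac12$. Then $X=\max_j|\xi_j|$ satisfies $X\le C_0+2C_0^2X^{3/4}+\frac12(1+X)$, so $X\le R$ for an absolute constant $R$. Put $y_j=\langle f,G(\xi_j)\rangle$. By (8) and the Hölder bound,
$$|y_{vl}-\varphi(\alpha_lt_v(x)+\beta_l)|\le2\big(\delta_0(1+R)\big)^{3/4}.$$
For small $\delta_0$, (10) then gives
$$|x_v-\chi(t_v(x))|\le10^{-2}+10^{-3}\big(3+4\max_u|x_u|\big).$$
Hence $\max_u|x_u|\le2$, and the right side is at most $0.021$. Each $t_v$ is $4$-Lipschitz for the maximum norm, so every vector within $0.01$ of $x$ satisfies (9). Such a vector is obtained from a fixed finite table of approximate values of $G$ on the ball of radius $R$. ∎

### B. General Populations

In this subsection $\nu$ includes Lebesgue measure, so $\dim\mathcal H=\infty$. A game coupled at finitely many dates is covered by letting its populations ignore the signal, and emit zero, at all other times. This does not affect condition (c) of Theorem 1.

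**Theorem 2 (Breakdown of Uniqueness and Computation).** *Let $\dim\mathcal H=\infty$. Suppose (A1) holds and $\mathcal A$ is not $I$-monotone. For any $\eta>0$, consider the class of finite networks with types in $\mathcal A_\eta$ and spectrum in $I_\eta$.*

(i) *Some network in this class has at least two equilibria for some offset.*

(ii) *If $\mathcal A$ also satisfies (A2), this class is hard.*

*Proof.* Put $\tau=\eta/5$ and $\kappa=4\eta^3\tau^4$.

*Step 1: a sensitive core.* By Theorem 1, for every $\epsilon\in(0,1)$ some finite network with types in $\mathcal A$ and spectrum in $I$ has $m(1)<\epsilon$. Let $s$ be the first point with $m(s)=\epsilon$. Call the network with matrix $sM$ the *core*, let $k$ be its size, and write $Y=Y_s$.

Since $\Psi_s^{-1}=\mathbb I+sMY$, the Lipschitz constant of $Y$ is at least $(\epsilon^{-1}-1)/\max(|a|,b)$. Take $\epsilon$ small. By density there are $w^0\in\mathcal H^k$ and unit vectors $e,f\in\mathcal D^k$ such that
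$$\varphi(u)=\langle f,Y(w^0+ue)\rangle$$
has a difference quotient larger than $2/\kappa$.

*Step 2: directed couplings from undirected edges.* Let $\hat J$ be any square matrix with $\|\hat J\|\le\kappa$, and let $\hat d$ be any vector. We build a network of the class whose equilibria correspond to the solutions of
$$u_i=\hat d_i+\sum_j\hat J_{ij}\varphi(u_j). \tag{11}$$

Let $\bar e_p=e_p/|e_p|$ and $\bar f_p=f_p/|f_p|$, with $0/0=0$. Choose a unit vector $g\in\mathcal D$ orthogonal to all $e_p$ and $f_p$. For each index $i$, take a copy of the core with offset $w^0+\hat d_ie$. Add the following nodes, with offset zero:

- for each core node $p$, two *sensors* $(i,p,\pm)$ of types $\pm\eta\,g\bar f_p^\top$;
- for each core node $p$, two *actuators* $(i,p,\pm)$ of types $\pm\eta\,\bar e_pg^\top$;
- one *hub* $i$ of type $\eta\,gg^\top$.

Join each core node to its two sensors and two actuators with weight $\tau$. Join hub $i$ to actuator $(i,p,\pm)$ with weight $\pm\tau|e_p|$. Join hub $i$ to sensor $(j,p,\pm)$ with weight $\pm\tau|f_p|\hat J_{ij}/\kappa$. These three sets of edges have norms at most $2\tau$, $\sqrt2\tau$ and $\sqrt2\tau$. The sum is less than $\eta$, so the spectrum lies in $I_\eta$.

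Consider an equilibrium, and let $y_j\in\mathcal H^k$ be the output of core $j$. Sensors ignore the hubs, because $g\perp f_p$. So sensor $(j,p,\pm)$ outputs $\pm\eta\tau\langle\bar f_p,y_{jp}\rangle g$, and the two outputs cancel at the core node.

Hubs ignore the actuators, because $g\perp e_p$. The signal at hub $i$ therefore has $g$-component
$$h_i=(2\eta^2\tau^2)^{-1}\sum_j\hat J_{ij}\langle f,y_j\rangle .$$
Actuator $(i,p,\pm)$ outputs $\pm\eta\tau\big(\langle g,y_{ip}\rangle\pm\eta|e_p|h_i\big)\bar e_p$. Together the two actuators add $2\eta^2\tau^2h_ie_p$ to the signal at their core node.

Thus $y_i=Y(w^0+u_ie)$ with $u_i=\hat d_i+2\eta^2\tau^2h_i$, and $u$ solves (11). Conversely, these formulas turn distinct solutions of (11) into distinct equilibria.

For an $\varepsilon$-equilibrium, the same computation gives (11) with an error of at most $C\varepsilon$ in each coordinate. Here $C$ depends only on the core, on $\eta$, and on the largest absolute row sum of $\hat J$.

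*Step 3: proof of (i).* Choose $u\ne u'$ with $\lambda=(\varphi(u)-\varphi(u'))/(u-u')>2/\kappa$. Both $u$ and $u'$ solve the scalar equation (11) with $\hat J=1/\lambda$ and $\hat d=u-\varphi(u)/\lambda$.

*Step 4: proof of (ii).* By Lemma 1, $\varphi$ is bounded and has a Lipschitz derivative. Let $\lambda=\sup\varphi'>2/\kappa$. The one-node network with scalar signals, response $\varphi$ and weight $1/\lambda$ has $m(1)=0$.

Lemma 3 gives $s'\in(0,1)$, numbers $u^0,y^0,\rho,A$, and an amplifier $G$ on $\mathbb R$ with unit vectors $e',f'\in\{\pm1\}$, such that
$$u-\tfrac{s'}{\lambda}\varphi(u)=u^0+\rho\xi\quad\Longrightarrow\quad\varphi(u)=y^0+AG(\xi).$$
Choose the gain so that $C_0^2\rho/A\le\kappa/2$. With $J,d$ from Lemma 4, put
$$\hat J=\tfrac{s'}\lambda\mathbb I+\tfrac\rho Ae'f'J,\qquad \hat d=u^0\mathbf 1+\rho e'd-\tfrac\rho Ae'f'y^0J\mathbf 1 .$$
Then $\|\hat J\|\le\kappa$. In the variables $\xi_i$, equation (11) reads
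$$\xi_i=\Big(d_i+\sum_jJ_{ij}f'G(\xi_j)\Big)e'.$$
So an $\varepsilon$-equilibrium gives (8) whenever $C\varepsilon\le\rho\delta_0$.

Each $\xi_i$ is a fixed Lipschitz function of the bounded number $u_i$, which is read at hub $i$. None of the constants depends on the circuit. The network has bounded degree and uses finitely many types, weights and offsets. ∎

**Corollary 1 (Spectral Threshold).** *Let $\dim\mathcal H=\infty$, assume (A1) and (A2), and set*
$$r_c=\sup\{r>0:\mathcal A\text{ is }rI\text{-monotone}\}\in(0,\infty].$$

- *If $0<r<r_c$, then for some $\eta>0$ every network with types in $\mathcal A_\eta$ and spectrum in $rI$ has a unique equilibrium for each offset, and (5) converges to it geometrically.*
- *If $r>r_c$, then for every $\eta>0$ the finite networks with types in $\mathcal A_\eta$ and spectrum in $rI$ include one with several equilibria for some offset, and they form a hard class.*

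*Proof.* By Theorem 1, monotonicity passes to smaller intervals, so Proposition 1 gives the first claim. For the second, take $r_c<r'<r$ and $\eta'\le\eta$ with $(r'I)_{\eta'}\subset rI$, and apply Theorem 2. ∎

### C. Hardness Without Additional Populations

The LQG populations above serve only to pass signals in one direction. Under the following condition, the given populations can do this themselves. Let $\dim\mathcal H<\infty$ and $\mathcal K=\{DF(z):F\in\mathcal A,\ z\in\mathcal H\}$.

**(A3)** (Non-reciprocity) The pairs $(K_1K_2\cdots K_l,\ K_l\cdots K_2K_1)$, with $l\ge1$ and $K_i\in\mathcal K$, span the space of all pairs of operators on $\mathcal H$.

This excludes, for example, games in which all Jacobians are symmetric.

**Theorem 3 (Non-Reciprocal Populations).** *Let $\dim\mathcal H<\infty$. Suppose (A1) holds and $\mathcal A$ is not weakly $I$-monotone.*

(i) *Some step graphon with types in $\mathcal A$ and spectrum in $I$ has at least two equilibria for some offset.*

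(ii) *If (A2) and (A3) also hold, the finite networks with types in $\mathcal A$ and spectrum in $I$ form a hard class.*

*Proof of (i).* If the convex set $\mathcal C$ in (4) did not contain $0$, finite dimensional separation would give $Z\ne0$ with $\operatorname{tr}(Z\,\cdot)\ge0$ on $\mathcal C$. Then $\mathcal A$ would be weakly $I$-monotone.

So some operator (4) vanishes. Discard zero weights and rescale so that $\sum_it_i=1$. Lemma 2, applied to the pairs $\sqrt{t_i}(x_i,y_i)$, gives $M$ with $\sqrt{t_i}x_i=\sum_jM_{ij}\sqrt{t_j}y_j$. The step graphon with block lengths $t_i$ and values $M_{ij}/\sqrt{t_it_j}$ has spectrum in $I$. On it, the two distinct profiles that define the increments have the same image under $\Psi$. ∎

*Proof of (ii).* By (A3), choose finitely many words $\omega=(K_1,\dots,K_{|\omega|})$ whose pairs $(K_\omega,\bar K_\omega)$ of forward and reversed products form a basis. Let $\ell$ be their maximal length. There are linear functionals $t_\omega$ such that, for every operator $E$,
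$$\sum_\omega t_\omega(E)K_\omega=E,\qquad\sum_\omega t_\omega(E)\bar K_\omega=0. \tag{12}$$
Below, $\delta>0$ is small. Constants in $O(\cdot)$ depend only on $\mathcal A$, $I$ and these words.

*Step 1: tails.* For a word $\omega$, write $K_l=DF_l(\zeta_l)$. Its *tail* is a path of $|\omega|$ nodes with edge weights $\delta$, whose $l$th node has type $F_l$ and offset $\zeta_l$. The first node is joined to a host node with weight $\delta$. The last node is the *tip*.

Suppose the host outputs $y$ and the tip receives an additional input $v$. For small $\delta$, the tail equations form a contraction. Let $\sigma_\omega(y,v)$ be the resulting input to the host, and $\pi_\omega(y,v)$ the output of the tip. Both maps have bounded Lipschitz derivatives, and $D_y\sigma_\omega=O(\delta^2)$.

For $|y|\le L$ and $|v|\le\delta$, the Jacobian at the $l$th node is $K_l+O(\delta)$. Differentiate the tail equations and expand the solution in a Neumann series. Its terms are indexed by walks on the tail, and there is only one shortest walk between the two ends. Hence, on this convex region,
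$$D_v\sigma_\omega=\delta^{|\omega|}\big(K_\omega+O(\delta)\big),\qquad D_y\pi_\omega=\delta^{|\omega|}\big(\bar K_\omega+O(\delta)\big),\qquad D_v\pi_\omega=O(1). \tag{13}$$

*Step 2: a critical core with tails.* Put $\sigma(y)=\sum_\omega\sigma_\omega(y,0)$. A host of type $F$ that carries one tail for each word has the effective response $F^\delta(z)$, defined as the unique solution of $y=F(z+\sigma(y))$. The family $\mathcal A^\delta$ of these maps satisfies (A1) and (A2), with a larger constant. For each $K\in\mathcal K$, it has a Jacobian $(\mathbb I-KD\sigma)^{-1}K=K+O(\delta^2)$.

For accretive $Z$, the function $Q_Z(x,\cdot)$ is concave. In every increment, $y$ is an average of vectors $Kx$. So weak monotonicity can be tested on the pairs $(x,Kx)$.

Suppose $\mathcal A^\delta$ were weakly $(1-\sqrt\delta)I$-monotone along a sequence $\delta\to0$. A limit point of the multipliers, normalized to norm one, would make $\mathcal A$ weakly $I$-monotone. Hence $\mathcal A^\delta$ is not weakly $(1-\sqrt\delta)I$-monotone when $\delta$ is small.

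Repeat the separation argument of (i) with the pairs $(x,Kx)$ of $\mathcal A^\delta$. The weights can now be absorbed into the vectors $x$. Lemma 2 gives a finite network with types in $\mathcal A^\delta$ and spectrum in $(1-\sqrt\delta)I$, on which $D\Psi$ is singular at some point. Thus $m(1)=0$. Let $M_0$ be its matrix and $k$ its size.

Apply Lemma 3 to obtain $s,w^0,\rho,A$ and $(G,e,f)$, and put $y^0=Y_s(w^0)$. The gain is chosen after $\delta$ and $k$, so we may require
$$\sqrt k\,\delta^{-2\ell}\rho/A\le\delta^2. \tag{14}$$

*Step 3: links.* Take $J,d$ from Lemma 4. For each index $i$, take a copy of the network $sM_0$ with the original types from $\mathcal A$, with all tails attached, and with offset $w^0+\rho d_ie$ at the host nodes. Link the tip of tail $\omega$ at host $(i,p)$ to host $(j,q)$, with weight
$$V_{ip\omega,jq}=\frac\rho A\,\delta^{-|\omega|}J_{ij}\,t_\omega(e_pf_q^\top).$$
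Parallel edges add. From the offset at each end of a link, subtract its weight times the nominal output of the other end. The nominal outputs are $y^0_q$ for the host and $\pi_\omega(y_p^0,0)$ for the tip.

The tail edges have norm $O(\delta)$. The links from copy $i$ to copy $j$ have Hilbert–Schmidt norm $O(\delta^2|J_{ij}|)$, by (14). So the spectrum of the whole network lies within $O(\delta)$ of $(1-\sqrt\delta)I$, and hence in $I$.

*Step 4: the equilibrium equations.* Consider an equilibrium. Let $z_i$ and $y_i$ be the signals and outputs of the hosts in copy $i$. With $\sigma$ applied nodewise, define $\xi_i$ by
$$z_i-\sigma(y_i)-sM_0y_i=w^0+\rho\xi_i .$$
The definitions of $F^\delta$ and $G$ give $y_i=y^0+AG(\xi_i)$. Put $X=\max_j|G(\xi_j)|$, so that $AX\le2L\sqrt k$.

The additional input to a tip is
$$v_{ip\omega}=\rho\,\delta^{-|\omega|}\sum_{j,q}J_{ij}\,t_\omega(e_pf_q^\top)\,G(\xi_j)_q=O\big(\rho\,\delta^{-|\omega|}|e_p|X\big).$$
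By (14), $|v_{ip\omega}|\le\delta$ for small $\delta$, so (13) applies. The equation at host $(i,p)$ reads
$$\begin{aligned}\rho(\xi_{ip}-d_ie_p)={}&\sum_\omega\big[\sigma_\omega(y_{ip},v_{ip\omega})-\sigma_\omega(y_{ip},0)\big]\\&+\sum_{j,q,\omega}V_{jq\omega,ip}\big[\pi_\omega(y_{jq},v_{jq\omega})-\pi_\omega(y_q^0,0)\big].\end{aligned} \tag{15}$$
By (13) and the first identity in (12), the first sum equals
$$\rho\,e_p\sum_jJ_{ij}\langle f,G(\xi_j)\rangle+O(\delta\rho|e_p|X).$$
The bracket in the second sum equals
$$A\delta^{|\omega|}\big(\bar K_\omega+O(\delta)\big)G(\xi_j)_q+O(|v_{jq\omega}|).$$
The leading terms cancel, by the second identity in (12). What remains of the second sum is $O\big((\delta+\delta^{-2\ell}\rho/A)\rho|f_p|X\big)$. All sums over $q$ are bounded by the Cauchy–Schwarz inequality, so these constants do not depend on $k$.

Taking the Euclidean norm over $p$ shows that the left side of (8) is $O(\delta X)$. Also $X\le2(1+\max_j|\xi_j|)$. Since $\delta_0$ is absolute, $\delta$ can be fixed at the outset so that (8) holds with $\delta_0/2$.

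An $\varepsilon$-equilibrium is an exact equilibrium for offsets changed by at most $\varepsilon$. This changes (15) by at most $C\varepsilon$, with $C$ independent of the circuit. So (8) holds for a fixed $\varepsilon>0$. Each $\xi_i$ is a fixed Lipschitz function of the bounded vector $z_i$. The network has bounded degree and uses finitely many types, weights and offsets. ∎

## V. Examples

Both examples have identical agents who make three binary choices. Let $T=1$, $\nu=\delta_1$ and $n=3$, and let $H$ be an invertible matrix. Each agent has
$$dx=u\,dt+dW,\quad x(0)=0,\qquad\text{cost }\ \mathbb E\Big[\int_0^1|u|^2dt+|x(1)-2Hz|^2\Big].$$
The optimal $x(1)$ is Gaussian with mean $Hz$ and covariance $\frac12\mathbb I$. With the outputs $\frac{\sqrt\pi}2\operatorname{sign}x_i(1)$, the response is
$$F(z)_i=\int_0^{(Hz)_i}e^{-t^2}dt .$$
It satisfies (A1) and (A2). Its Jacobians are the matrices $DH$, where $D$ is diagonal with entries in $(0,1]$. Their closure contains $0$ and the matrices $\mathrm e_i\mathrm e_i^\top H$, where $\mathrm e_i$ is a coordinate vector. Let $P$ be a cyclic permutation matrix of order three.

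### A. Example 1: An Exact Threshold for Identical Agents

**Proposition 2.** *Let $H=\mathbb I+\theta(P-P^\top)$ with $\theta\ne0$, let $\mathcal A=\{F\}$, and let $a<0$ be arbitrary. If $0<b<1$, then $\mathcal A$ is $[a,b]$-monotone, so equilibria are unique and (5) converges geometrically. If $b>1$, both conclusions of Theorem 3 hold.*

*Proof.* Let $b<1$. Increments satisfy $|y|^2\le\langle y,Hx\rangle$, and the symmetric part of $M\otimes H$ is $M\otimes\mathbb I$. On a network with spectrum in $[a,b]$, therefore,
$$|y|^2\le b|y|^2+\|H\|\,|y|\,|x-My|.$$
This bounds $|y|$, and hence $|x|$, by a constant times $|x-My|$. So condition (c) of Theorem 1 holds.

Let $b>1$, and let $Z$ be accretive with $Q_Z(x,Kx)\ge0$ for all $x$ and all $K$ in the closure of $\mathcal K$. Take $K=\mathrm e_i\mathrm e_i^\top H$. The choice $x=\mathrm e_i$ gives $(1-a)(1-b)Z_{ii}\ge0$, so $Z_{ii}=0$. An accretive matrix with zero diagonal is skew-symmetric. Thus
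$$Q_Z(x,Kx)=(a-b)\langle x,Z\mathrm e_i\rangle\langle x,H^\top\mathrm e_i\rangle\ge0\quad\text{for all }x.$$
This forces $Z\mathrm e_i$ to be a multiple of $H^\top\mathrm e_i$. Comparing $i$th coordinates gives $Z\mathrm e_i=0$. Hence $Z=0$, and $\mathcal A$ is not weakly monotone.

It remains to check (A3). Spans are closed, so we may use the matrices $\mathrm e_i\mathrm e_i^\top H$. A word of indices that starts at $i$ and ends at $j$ gives a nonzero multiple of
$$\big(\mathrm e_i\mathrm e_j^\top H,\ (-1)^c\,\mathrm e_j\mathrm e_i^\top H\big),$$
where $c$ counts the changes of index. With three indices, both parities of $c$ occur for every $i,j$. These pairs therefore span all pairs of matrices. ∎

The threshold $b=1$ depends on neither $\theta$ nor $a$. By comparison, the contraction condition $\|M\|\operatorname{Lip}F<1$ requires $\|M\|<(1+3\theta^2)^{-1/2}$.

### B. Example 2: Failure of the Eigenvalue Test

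Let $H=-P$. For $\lambda\ge0$, the one-population equation $z=\lambda F(z)+w$ reduces to $z_1=\psi(z_1)$, where $\psi$ is a composition of three continuous nonincreasing functions. It has exactly one solution for every $w$.

Now take the three-node network $M=\lambda(\mathbb I-\frac13\mathbf 1\mathbf 1^\top)$. It is a multiple of an idempotent matrix, with eigenvalues $0$ and $\lambda$. As all nodal Jacobians tend to $0$, $\det D\Psi$ tends to $1$. As the Jacobian at node $i$ tends to $\mathrm e_i\mathrm e_i^\top H$, it tends to
$$\det\big(\mathbb I-[M_{ij}H_{ij}]\big)=1-(\lambda/3)^3 .$$
The Jacobian determinant of an injective $C^1$ map of $\mathbb R^9$ cannot take both signs. So for $\lambda>3$ some offset has several equilibria, although the game attached to each eigenvalue always has exactly one.

## VI. Conclusion

For Lipschitz nonlinear and heterogeneous populations, a spectral interval guarantees uniform well-posedness exactly when one multiplier inequality holds. The game is then a contraction relative to a homogeneous linear problem, which splits along eigendirections as in [4]. For bounded smooth responses, and allowing arbitrarily weak LQG populations, the same condition marks the boundary between geometric convergence and PPAD-hardness.

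Two questions remain open. The first is whether the additional populations can be removed outside the setting of Theorem 3, in particular for infinite dimensional signals. The second is where the threshold lies when all network weights are nonnegative.

## Appendix: Weighted Approximation

The following is a weighted form of the universal approximation theorem [25]; see [26] for results of this kind. We include a proof by Wiener's classical argument.

**Lemma 5.** *Let $\mathcal E$ be the space of continuous functions on $\mathbb R$ that are $o(|u|)$ at infinity, with norm $\sup_u|\psi(u)|/(1+|u|)$. If $\varphi\in\mathcal E$ is not constant, then the functions $u\mapsto\varphi(\alpha u+\beta)$ span a dense subspace of $\mathcal E$.*

*Proof.* Otherwise they are all annihilated by a nonzero signed measure $\mu$ with $\int(1+|u|)\,d|\mu|<\infty$. Its Fourier transform is nonzero at some nonzero frequency. Fix $\omega\ne0$. After dilating $\mu$, we have $\varphi*\mu=0$ and $\hat\mu(\omega)\ne0$.

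Let $k$ be a Schwartz function with $\hat k=1$ near $0$. Put $k_\epsilon(u)=\epsilon k(\epsilon u)e^{\mathrm i\omega u}$ and $r_\epsilon=\mu*k_\epsilon-\hat\mu(\omega)k_\epsilon$. By dominated convergence, as $\epsilon\to0$,
$$\int(1+\epsilon|u|)|r_\epsilon(u)|\,du\le\iint(1+|t|)\,|k(t-\epsilon s)-k(t)|\,dt\,d|\mu|(s)\to0 .$$
Fix $\epsilon$ so that the left side is less than $|\hat\mu(\omega)|$.

Let $j$ be any Schwartz function whose Fourier transform is supported where $\hat k_\epsilon=1$, and let $\psi=\varphi*j$. Then $\psi*k_\epsilon=\psi$ and $\psi*\mu=0$, so $\hat\mu(\omega)\psi=-\psi*r_\epsilon$. Taking the supremum with weight $(1+\epsilon|u|)^{-1}$ gives $\psi=0$.

Hence the distribution $\hat\varphi$ vanishes near every $\omega\ne0$, and $\varphi$ is a polynomial. Since $\varphi=o(|u|)$, it is constant, which is a contradiction. ∎

## References

[1] M. Huang, R. P. Malhamé, and P. E. Caines, "Large population stochastic dynamic games: Closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle," *Commun. Inf. Syst.*, vol. 6, 2006.

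[2] J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.*, vol. 2, 2007.

[3] P. E. Caines and M. Huang, "Graphon mean field games and their equations," *SIAM J. Control Optim.*, vol. 59, 2021.

[4] S. Gao, P. E. Caines, and M. Huang, "LQG graphon mean field games: Analysis via graphon invariant subspaces," *IEEE Trans. Autom. Control*, 2023; arXiv:2004.00679.

[5] A. Aurell, R. Carmona, and M. Laurière, "Stochastic graphon games: II. The linear-quadratic case," arXiv:2105.12320.

[6] D. Lacker and A. Soret, "A label-state formulation of stochastic graphon games and approximate equilibria on large networks," arXiv:2204.09642.

[7] P. J. Graber and A. R. Mészáros, "On monotonicity conditions for mean field games," *J. Funct. Anal.*, vol. 285, 2023.

[8] M. Cirant, J. Jackson, and D. F. Redaelli, "A non-asymptotic approach to monotone stochastic differential games with many players," arXiv:2505.01526.

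[9] G. Wang and L. Xia, "Kernel-based heterogeneous mean field games on a continuum type space," arXiv:2610.21423.

[10] E. Neuman and S. Tuschmann, "Stochastic games on large sparse graphs," arXiv:2602.15557.

[11] M. Huang and P. E. Caines, "Mean field games: Large sparse network limits and Laplexion dynamics," arXiv:2611.22950.

[12] Y. Bramoullé, R. Kranton, and M. D'Amours, "Strategic interaction and networks," *Amer. Econ. Rev.*, vol. 104, 2014.

[13] F. Parise and A. Ozdaglar, "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," *Games Econ. Behav.*, vol. 114, 2019.

[14] B. Yardim, A. Goldman, and N. He, "When is mean-field reinforcement learning tractable and relevant?" arXiv:2402.05757.

[15] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," arXiv:2209.15149.

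[16] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[17] M. K. H. Fan, A. L. Tits, and J. C. Doyle, "Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[18] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[19] H. Bercovici, C. Foias, and A. Tannenbaum, "Structured interpolation theory," *Oper. Theory Adv. Appl.*, vol. 47, 1990.

[20] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992.

[21] D. Weitz, "Counting independent sets up to the tree threshold," in *Proc. STOC*, 2006.

[22] A. Sly, "Computational transition at the uniqueness threshold," in *Proc. FOCS*, 2010.

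[23] A. Galanis, A. Kalavasis, and A. V. Kandiros, "On sampling from Ising models with spectral constraints," in *Proc. APPROX/RANDOM*, 2024.

[24] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, 1970.

[25] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Netw.*, vol. 6, 1993.

[26] A. Neufeld and P. Schmocker, "Universal approximation results for neural networks with non-polynomial activation function over non-compact domains," preprint, 2024.
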